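# Phasor Meters for Real-Time Grid Operation: The Sharp Accuracy Exponent of Estimation and Feedback Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the worst-case accuracy of grid operation improves with the number $k$ of phasor meters when the loads are unknown but bounded. We consider single-phase AC grids of any size and topology whose line impedance angles lie within $\pm\phi$ of a common value, $0<\phi\le\pi/4$. Let $\rho$ be the total current uncertainty times a bound on the electrical distance to the substation. Then $k$ meters with errors at most $\rho/k$ determine every bus voltage to within $O(\rho k^{-\gamma})$, where $\gamma=\cos^2(\phi/2)$. Given a voltage stability margin and an exact, strongly convex penalty formulation of the AC Optimal Power Flow (AC-OPF), a feedback controller reading only these meters attains the same order in true cost and true voltage violation, up to a transient and a term for temporal variation. Conversely, there are meshed grids on which no placement of $k$ such meters, and no deterministic estimator or controller, achieves a larger exponent. For arbitrary resistive-inductive lines, estimation to accuracy $\varepsilon$ therefore takes $(\rho/\varepsilon)^{4-2\sqrt2+o(1)}$ meters in the worst case.

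**Index Terms:** AC optimal power flow, meter placement, online feedback optimization, state estimation, voltage regulation

## I. Introduction

Distribution grids have many buses and few real-time meters. Voltage limits apply at every bus, while most loads change unobserved. Classical meter placement asks for observability [1], meaning that the readings determine the state exactly. If no injection is known and bus degrees are bounded, this takes a number of meters proportional to the number of buses. Operation needs only a finite accuracy, so the relevant question is how many meters that accuracy costs.

Online Feedback Optimization (OFO) [2], [3] uses measurements to steer set-points towards an AC-OPF solution. When meters are scarce, it is combined with an estimator, and load forecasts supply the missing observability [4], [5]. Picallo, Liao-McPherson, Bolognani and Dörfler [6] extend this architecture to the nonlinear power flow equations. Their tracking bounds refer to the optimizer for the *estimated* loads, and they attribute the voltage violations in their simulation partly to the estimation error. Other work optimizes a Bayesian error covariance over placements [7], or counts the samples needed for low-rank completion [8]. Closest to our setting are [9], [10], which treat loads as unknown but bounded and select meters that certify voltage limits on a given linearized radial feeder. These works give neither a worst-case rate in the number of meters nor a converse.

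We identify this rate for single-phase grids whose impedance angles have half-spread at most $\phi\le\pi/4$. There are three contributions. First, we give a greedy placement and a linear estimator whose error at every bus is $O(k^{-\gamma})$, $\gamma=\cos^2(\phi/2)$, for meter errors of order $1/k$. The constant does not depend on the size or topology of the grid, and the power flow equations are not linearized. Second, under a stability margin and a convexity assumption, we show that a quadratic-programming OFO controller inherits this order with respect to the *true* AC-OPF. Third, we prove that the exponent is optimal for every $\phi$ in this range. The converse covers all bus placements and all deterministic controllers, including those that filter or probe, and it holds with identical voltage limits at all buses.

Several tools are borrowed. The placement uses the barrier method of [11], which is applied to sampling in [12]; related graph inequalities appear in [13]. The critical angle for $\ell^p$ estimates is classical [14], [15], and is now studied as $p$-ellipticity [16], [17]. The controller is a prox-linear method [18]. The converse uses the $L^p$ eigenfunctions of the hyperbolic plane [19] and lossless expanders [20]. Its main step is to assemble these into a finite grid that hides a voltage peak from *every* set of $k$ meters.

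Section II sets up the model and Section III describes the scheme. Sections IV and V state the upper and lower bounds. The proofs of the main results are in the Appendices.

## II. Grid Model and Operation

### A. Lines, loads and power flow

The grid is a connected graph with slack bus $0$, buses $1,\dots,n$, line admittances $y_e\neq0$ and no shunts. Parallel lines are allowed. The admittance matrix $Y$ maps the voltages $V\in\mathbb C^{n+1}$ to the injected currents $I=YV$. The operator knows $Y$, the slack voltage $V_0$, and a current forecast $I^{\rm f}$, which may be zero.

**Assumption 1.** There are $\alpha\in\mathbb R$ and $\phi\in(0,\pi/4]$ with $|\arg(e^{\mathrm i\alpha}y_e)|\le\phi$ for every line. There are known $w_j\ge0$, not all zero, such that $|I_j-I^{\rm f}_j|\le w_j$ for $j\ge1$ at all times.

Every grid with resistive-inductive lines meets the angle condition with $\alpha=\phi=\pi/4$. We set
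$$p=\frac1{\sin^2(\phi/2)}>6,\qquad \gamma=1-\frac1p=\cos^2(\phi/2),$$
so that $\cos\phi=1-2/p\ge1/\sqrt2$.

Let $\mathcal E(V)=\sum_{e=(i,j)}|y_e||V_i-V_j|^2$. Let $L$ be the Laplacian with weights $|y_e|$, with row and column $0$ removed, and fix $R\ge\max_j(L^{-1})_{jj}$. On a radial feeder, $(L^{-1})_{jj}$ is the sum of the impedance magnitudes between bus $j$ and the slack bus. By Cauchy–Schwarz,
$$|V_j-V_0|^2\le R\,\mathcal E(V).\tag{1}$$
With $W=\sum_jw_j$, define
$$\rho=RW,\qquad \pi_j=w_j/W.$$
Thus $\rho$ is the voltage drop that the entire uncertain current would cause across the impedance $R$.

Let $u\in\mathcal U\subset\mathbb R^{n_u}$ be the set-points and $d\in\mathcal D\subset\mathbb C^{n+1}$ the disturbances, with $\mathcal U,\mathcal D$ convex and compact. The power flow equations are
$$h(V):=\Big(V_0,\ \big(V_j\overline{(YV)_j}\big)_{j\ge1}\Big)=Bu+d,\tag{2}$$
where $B$ is real-linear. We measure voltages and injections by
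$$\|V\|=|V_0|+\sqrt{R\,\mathcal E(V)},\qquad 
\|s\|_*=|s_0|+R\sup_{\psi_0=0,\ \|\psi\|\le1}\Big|\sum_{j\ge1}s_j\psi_j\Big|.$$
By (1), $\|V\|_\infty\le\|V\|$ and $\|s\|_*\le|s_0|+R\sum_{j\ge1}|s_j|$. We choose the units of $u$ so that $\|Bu\|_*\le\|u\|_2$. Let $J(V)$ be the real Jacobian of $h$, with operator norms induced by $\|\cdot\|$ and $\|\cdot\|_*$.

For control, but not for estimation, we need a margin from voltage collapse.

**Assumption 2.** Equation (2) has a continuous solution $V=\chi(u,d)$ on $\mathcal U\times\mathcal D$ with $\|\chi\|_\infty\le2$ and $\|J(\chi)^{-1}\|\le\kappa$, where $\kappa\ge1$. The grid operates on this solution.

This is a quantitative form of the high-voltage assumption in [6]. By Lemma 1 in Appendix A, such a solution exists with $\kappa=3$ whenever $\|Bu+d-h(\mathbf 1)\|_*\le1/25$ on $\mathcal U\times\mathcal D$.

### B. AC-OPF and meters

Let $g_i(V)$ run through the functions $|V_j|^2-v_{\max}^2$ and $v_{\min}^2-|V_j|^2$ for $j\ge1$. The largest voltage violation is $G(V)=\max_i[g_i(V)]_+$. At time $t$, the AC-OPF is
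$$f_t^*=\min_{u\in\mathcal U_t}f(u)\quad\text{s.t.}\quad G(\chi(u,d_t))=0.\tag{3}$$
Here $\nabla f$ is $L_f$-Lipschitz and the box $\mathcal U_t\subseteq\mathcal U$ is known, while the loads in $d_t$ are not. A meter at bus $j\ge1$ reports the phasor $z_j=V_j+\nu_j$, with an arbitrary error $|\nu_j|\le\sigma$.

## III. Placement, Estimation and Feedback Optimization

### A. Placement block

Let $\Pi=\operatorname{diag}(\pi)$, let $\mathbf e_j$ be the $j$th unit vector, and start from $A=RL$. Repeat $k$ times the update
$$A\leftarrow A-\tfrac13\Pi+\mathbf e_j\mathbf e_j^T,\tag{4}$$
choosing $j$ to minimize the new value of $\operatorname{tr}(\Pi A^{-1})$. Let $c_j$ count how often bus $j$ is chosen, and install a meter wherever $c_j>0$. This is done once, offline.

### B. Estimation block

The estimate $\hat V$ has $\hat V_0=V_0$ and solves
$$R\,e^{\mathrm i\alpha}(Y\hat V-I^{\rm f})_j+c_j(\hat V_j-z_j)=0,\qquad j\ge1.\tag{5}$$
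In circuit terms, each metered bus is tied through a virtual impedance to a source equal to its reading. The matrix is sparse and constant. Since $\hat V$ solves the nonlinear power flow equations exactly for the injections $h(\hat V)$, no power flow solver is needed.

### C. Optimization block

We use the quadratic program of [3], [6] with its constraints moved into a penalty of weight $\zeta>0$. Define
$$m_t(u)=f(u_t)+\nabla f(u_t)^T(u-u_t)+\zeta\max_i\big[g_i(\hat V_t)+g_i'(\hat V_t)J(\hat V_t)^{-1}B(u-u_t)\big]_+,$$
$$u_t^+=\arg\min_{u\in\mathcal U_t}\ m_t(u)+\tfrac\eta2\|u-u_t\|_2^2.\tag{6}$$
With one slack variable, (6) is a quadratic program that is always feasible.

**Algorithm 1** (one step at time $t$, starting from $u_0\in\mathcal U_0$)

1. Read the meters at the state $V_t=\chi(u_t,d_t)$.
2. Compute $\hat V_t$ from (5).
3. Compute $u_t^+$ from (6).
4. Apply $u_{t+1}$, the projection of $u_t^+$ onto $\mathcal U_{t+1}$.

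## IV. Accuracy and Convergence Analysis

### A. Accuracy of the estimation

The placement ensures that a voltage profile with little energy and small readings is small on average over the loads.

**Proposition 1.** The placement (4) is well defined, and every $x\in\mathbb C^{n+1}$ with $x_0=0$ satisfies
$$\frac k3\sum_j\pi_j|x_j|^2\le Q(x):=R\,\mathcal E(x)+\sum_jc_j|x_j|^2.\tag{7}$$

Passing from an average to every bus is the delicate step. When impedance angles differ, voltages obey no maximum principle, and errors can be amplified away from the loads.

**Theorem 1 (Estimation).** Under Assumption 1, the system (5) has a unique solution, and
$$\|\hat V-V\|_\infty\le2p^3(\rho+k\sigma)\,k^{-\gamma},\qquad \|\hat V-V\|\le\sqrt6\,(\rho+k\sigma)\,k^{-1/2}.\tag{8}$$

*Proof.* See Appendix B for both results. ∎

Only the current bounds enter Theorem 1. It therefore applies to any load model and to any power flow solution that respects them.

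**Remark 1.** The constant $2p^3$ is conservative. For a given grid, the exact worst-case error of (5) is $\max_i\sum_j|K_{ij}|(\rho\pi_j+\sigma c_j)$, where $K$ is the inverse of the matrix of (5).

### B. Convergence of the closed loop

We evaluate Algorithm 1 with the true loads, through
$$\Phi_t(u)=f(u)+\zeta G(\chi(u,d_t)),\qquad 
\Delta_t=\Phi_t(u_t)-\min_{u\in\mathcal U_t}\big\{\Phi_t(u)+\eta\|u-u_t\|_2^2\big\}.$$
For $\eta$ as in Theorem 2, the gap $\Delta_t\ge0$ vanishes exactly when $u_t$ is stationary for $\Phi_t$ on $\mathcal U_t$. Temporal variation is measured by
$$\omega=\big(\max_{\mathcal U}\|\nabla f\|_2+4\zeta\kappa\big)\sup_t\big(\|d_{t+1}-d_t\|_*+\operatorname{dist}(\mathcal U_t,\mathcal U_{t+1})\big),$$
where $\operatorname{dist}$ is the Hausdorff distance. Global optimality requires one more assumption.

**Assumption 3.** For all $t$, problem (3) is feasible, $f(u)+\frac\zeta2G(\chi(u,d_t))\ge f_t^*$ on $\mathcal U_t$, and $\Phi_t$ is $\mu$-strongly convex on $\mathcal U_t$, with $\mu>0$.

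**Theorem 2 (Tracking the true AC-OPF).** Let Assumptions 1 and 2 hold, with $\sigma\le\rho/k$, $k\ge(40\kappa\rho)^2$ and $\eta\ge L_f+36\zeta\kappa^3$. Put
$$\varepsilon_k=20p^3\rho\,k^{-\gamma}+864\,\kappa\rho^2/k.$$
Then Algorithm 1 is well defined, and:

1. For every $T\ge1$,
$$\frac1T\sum_{t<T}\Delta_t\le\frac{\Phi_0(u_0)-\min_{\mathcal U}f}{T}+2\zeta\varepsilon_k+\omega.$$
2. If Assumption 3 also holds and $\vartheta=\mu/(\mu+2\eta)$, then
$$\max\Big\{f(u_t)-f_t^*,\ \tfrac\zeta2G(V_t)\Big\}\le(1-\vartheta)^t\big(\Phi_0(u_0)-f_0^*\big)+\frac2\vartheta(\zeta\varepsilon_k+\omega).$$

*Proof.* See Appendix C. ∎

The number of buses does not appear, and $\omega$ involves only exogenous quantities. The controller knows the sensitivities only to order $k^{-1/2}$, but this error enters squared. The voltage error $k^{-\gamma}$ therefore sets the rate.

## V. Worst Case

For the converse we give the operator more information. A meter at bus $j\ge1$ now reports the phasors at $j$ and at all its neighbors, which determine the incident line currents and the injection. The substation current $I_0$ is reported as well. A controller is any deterministic rule mapping past readings to set-points.

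**Theorem 3 (Optimality of the exponent).** Fix $\alpha$, $\phi\in(0,\pi/4]$ and $\delta>0$. There is $c>0$ such that, for every sufficiently large $k$, there is a grid that meets the angle condition, admits $R=1$, and has the following properties. Take $I^{\rm f}=0$, $w_j=\rho/n$ and any placement of $k$ meters.

1. For every $\rho>0$, two states satisfying Assumption 1 have the same slack voltage and the same noise-free readings, but differ by at least $2c\rho k^{-\gamma-\delta}$ at some bus.
2. For $\rho$ below an absolute constant, there is a problem (3) with identical limits at all buses that satisfies Assumptions 1–3 with $\kappa=3$, $\zeta=4$ and $\mu=L_f=1$. For every controller, there are a constant load and reading errors at most $\rho/k$ for which
$$\limsup_{t\to\infty}\ \max\{f(u_t)-f_t^*,\ G(V_t)\}\ge c\rho\,k^{-\gamma-\delta}.$$

*Proof.* See Appendix D. ∎

Theorems 1 and 3 together determine the exponent.

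**Corollary 1.** Fix $\phi\in(0,\pi/4]$ and $\rho>0$. Over the grids satisfying Assumption 1, the smallest worst-bus estimation error that $k$ meters with errors at most $\rho/k$ can guarantee is
$$\rho\,k^{-\cos^2(\phi/2)+o(1)}\qquad(k\to\infty).$$

For arbitrary resistive-inductive lines, $\phi=\pi/4$ and $1/\gamma=4-2\sqrt2\approx1.17$. By Theorem 2 and part 2 of Theorem 3, the same exponent governs closed-loop operation. Dynamic filtering and probing cannot improve it in the worst case.

**Remark 2.** An exponent below one needs both unequal angles and loops. First, $\gamma\to1$ as $\phi\to0$. Second, on a tree with $\sigma=0$, repeatedly meter a deepest non-slack bus whose remaining subtree has $\sum w_j>W/k$, and delete that subtree. This uses at most $k$ meters. Together with the slack bus, they cut the tree into pieces of weight at most $W/k$. Match the readings, and impose $Y\hat V=I^{\rm f}$ on the pieces. The error $x$ on one piece satisfies
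$$\cos\phi\,\|x\|_\infty^2\le\cos\phi\,R\mathcal E(x)\le R|x^*Yx|\le(\rho/k)\|x\|_\infty,$$
so it is at most $\sqrt2\rho/k$.

## VI. Conclusions and Outlook

Under Assumption 1, the worst-case accuracy obtainable from $k$ phasor meters follows a power law whose exponent is fixed by the spread of the impedance angles. Under Assumptions 2 and 3, linear solves and one quadratic program per sample attain this exponent in closed loop.

The results concern exponents. The constants are large, the converse loses a factor $k^{-\delta}$, and the extremal grids are far more meshed than real ones. It would be useful to know the exponent for planar grids, and the joint dependence on $k$ and $\sigma$ when $\sigma\gg\rho/k$.

## References

[1] T. Baldwin, L. Mili, M. Boisen, R. Adapa, "Power system observability with minimal phasor measurement placement," *IEEE Trans. Power Syst.*, 8(2), 1993.

[2] E. Dall'Anese, A. Simonetto, "Optimal power flow pursuit," *IEEE Trans. Smart Grid*, 9(2), 2018.

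[3] V. Häberle, A. Hauswirth, L. Ortmann, S. Bolognani, F. Dörfler, "Non-convex feedback optimization with input and output constraints," *IEEE Control Syst. Lett.*, 5(1), 2021.

[4] M. Picallo, S. Bolognani, F. Dörfler, "Closing the loop: Dynamic state estimation and feedback optimization of power grids," arXiv:1909.02753.

[5] Y. Guo, X. Zhou, C. Zhao, L. Chen, T. H. Summers, "Optimal power flow with state estimation in the loop for distribution networks," arXiv:2005.00345.

[6] M. Picallo, D. Liao-McPherson, S. Bolognani, F. Dörfler, "Cross-layer design for real-time grid operation: Estimation, optimization and power flow," arXiv:2109.13842.

[7] M. Picallo, A. Anta, B. De Schutter, "Comparison of bounds for optimal PMU placement for state estimation in distribution grids," arXiv:1908.03081.

[8] J. Comden, M. Colombino, A. Bernstein, Z. Liu, "Sample complexity of power system state estimation using matrix completion," arXiv:1905.01789.

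[9] P. Zhang, L. Roald, M. K. Singh, "Optimal measurement selection for certifiable voltage monitoring in power distribution systems," arXiv:2609.28785.

[10] J. Chen, L. A. Roald, "Real-time assessment of distribution grid security through adaptive smart meter measurements," arXiv:2608.04253.

[11] J. Batson, D. Spielman, N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, 41(6), 2012.

[12] A. Chkifa, M. Dolbeault, "Randomized least-squares with minimal oversampling and interpolation in general spaces," arXiv:2306.07435.

[13] H. Führ, I. Z. Pesenson, "Poincaré and Plancherel–Polya inequalities in harmonic analysis on weighted combinatorial graphs," arXiv:1108.5637.

[14] V. Liskevich, M. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, 123, 1995.

[15] A. Cialdea, V. Maz'ya, "Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients," *J. Math. Pures Appl.*, 84, 2005.

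[16] A. Carbonaro, O. Dragičević, "Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients," *J. Eur. Math. Soc.*, 22, 2020.

[17] M. Dindoš, J. Pipher, "Regularity theory for solutions to second order elliptic operators with complex coefficients and the $L^p$ Dirichlet problem," arXiv:1612.01568.

[18] D. Drusvyatskiy, A. S. Lewis, "Error bounds, quadratic growth, and linear convergence of proximal methods," *Math. Oper. Res.*, 43(3), 2018.

[19] E. B. Davies, B. Simon, M. Taylor, "$L^p$ spectral theory of Kleinian groups," *J. Funct. Anal.*, 78, 1988.

[20] S. Hoory, N. Linial, A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 43, 2006.

[21] S. Bolognani, S. Zampieri, "On the existence and linear approximation of the power flow solution in power distribution networks," *IEEE Trans. Power Syst.*, 31(1), 2016.

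[22] S. Helgason, *Groups and Geometric Analysis*, Academic Press, 1984.

[23] P. Buser, P. Sarnak, "On the period matrix of a Riemann surface of large genus," *Invent. Math.*, 117, 1994.

## Appendix A. Power Flow in the Energy Norm

**Lemma 1.** We have $\|J(V)-J(V')\|\le4\|V-V'\|$. If $\|s-h(\mathbf 1)\|_*\le1/25$, then $h(V)=s$ has a unique solution with $\|V-\mathbf 1\|\le1/12$. This solution is continuous in $s$ and satisfies $\|J(V)^{-1}\|\le3$.

*Proof.* Let $P(V,V')=\big(0,(V_j\overline{(YV')_j})_{j\ge1}\big)$. For $\psi_0=0$, summation over lines and Cauchy–Schwarz give
$$R\Big|\sum_jV_j\psi_j\overline{(YV')_j}\Big|\le\sqrt{R\mathcal E(V')}\sqrt{R\mathcal E(V\psi)}\le\|V'\|\big(\|V\|_\infty\|\psi\|+\|\psi\|_\infty\|V\|\big).$$
Hence $\|P(V,V')\|_*\le2\|V\|\|V'\|$. The first claim follows from
$$J(V)\xi=(\xi_0,0,\dots,0)+P(\xi,V)+P(V,\xi).$$

Testing with $\psi$ proportional to $\xi-\xi_0\mathbf 1$ gives $\|J(\mathbf 1)\xi\|_*\ge\cos\phi\,\|\xi\|$, so $\|J(\mathbf 1)^{-1}\|\le\sqrt2$. As in [21], consider the map
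$$\xi\mapsto J(\mathbf 1)^{-1}\big(s-h(\mathbf 1)-P(\xi,\xi)\big).$$
It preserves the ball $\|\xi\|\le1/12$, where its Lipschitz constant is at most $\sqrt2/3<1/2$. Its fixed point gives $V=\mathbf 1+\xi$. A Neumann series yields $\|J(V)^{-1}\|\le2\sqrt2$. ∎

## Appendix B. Proof of Proposition 1 and Theorem 1

### A. Proposition 1

We show that (4) preserves $A\succ0$ and $\operatorname{tr}(\Pi A^{-1})\le1$. Both hold for $A=RL$.

Let $\lambda_i\ge0$ be the eigenvalues of $\Pi A^{-1}$. Since $\sum\lambda_i\le1$, the matrix $A'=A-\Pi/3$ is positive definite. The eigenvalues of $\Pi A'^{-1}$ are $\lambda_i'=\lambda_i/(1-\lambda_i/3)$. Hence
$$\sum_i\lambda_i'\le\tfrac32,\qquad \sum_i(\lambda_i'-\lambda_i)=\tfrac13\sum_i\lambda_i\lambda_i'\le\tfrac13\sum_i\lambda_i'^2.$$
By the Sherman–Morrison formula, adding $\mathbf e_j\mathbf e_j^T$ to $A'$ lowers the trace by $a_j/(1+b_j)$, where $a_j=(A'^{-1}\Pi A'^{-1})_{jj}$ and $b_j=(A'^{-1})_{jj}$. We have $\sum\pi_ja_j=\sum\lambda_i'^2$ and $\sum\pi_j(1+b_j)\le5/2$. So some $j$ lowers the trace by at least $\frac25\sum\lambda_i'^2$, which offsets the increase.

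After $k$ steps, $RL+\operatorname{diag}(c)-\frac k3\Pi\succ0$. This is (7). ∎

### B. Two inequalities for a single line

Write $\langle a,b\rangle=\operatorname{Re}(a\bar b)$. The next lemma is a form of the dissipativity inequality in [14]–[16].

**Lemma 2.** Let $|\theta|\le\phi$, $\xi_0,\xi_1\in\mathbb C$, and $\Gamma=\langle e^{\mathrm i\theta}(\xi_1-\xi_0),F(\xi_1)-F(\xi_0)\rangle$.

(a) If $F(\xi)=|\xi|^{q-2}\xi$ with $q=p-1$, then $\Gamma\ge4p^{-3}\big(|\xi_1|^{q/2}-|\xi_0|^{q/2}\big)^2$.

(b) If $F(\xi)=\min(|\xi|,\tau)^{p-2}\xi$ with $\tau>0$, then $\Gamma\ge\cos\phi\,\tau^{p-2}\big([|\xi_1|-\tau]_+-[|\xi_0|-\tau]_+\big)^2$.

*Proof.* Let $v=\xi_1-\xi_0$ and $\xi=\xi_0+sv$ for $s\in[0,1]$. For any $q\ge2$ and $\xi\ne0$,
$$\frac{d}{ds}\big(|\xi|^{q-2}\xi\big)=|\xi|^{q-2}\Big(\frac q2v+\frac{q-2}2v'\Big),$$
where $v'$ is the reflection of $v$ in the line $\mathbb R\xi$. Since $|v'|=|v|$, the inner product of this derivative with $e^{\mathrm i\theta}v$ is at least
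$$\Big(\frac q2\cos\phi-\frac{q-2}2\Big)|\xi|^{q-2}|v|^2=\Big(1-\frac qp\Big)|\xi|^{q-2}|v|^2.\tag{9}$$

For (a), the right side of (9) is at least $\frac4{pq^2}\big(\frac d{ds}|\xi|^{q/2}\big)^2$. Integrate and apply Cauchy–Schwarz.

For (b), the part of the segment with $|\xi|<\tau$ contributes a nonnegative amount, by (9) with $q=p$. If the remaining values of $s$ have measure $\ell\le1$, they contribute at least $\cos\phi\,\tau^{p-2}\ell|v|^2$. The difference being squared in (b) is at most $\ell|v|$ in modulus. ∎

### C. Theorem 1

The Hermitian part of the matrix of (5) is at least $\cos\phi\,RL\succ0$, so the solution is unique. Put $x=\hat V-V$, $r_j=|x_j|$ and $\rho_k=\rho+k\sigma$. Then $x_0=0$ and
$$\big|R\,e^{\mathrm i\alpha}(Yx)_j+c_jx_j\big|\le\rho\pi_j+\sigma c_j=:\rho_k\tilde\pi_j.$$
The probability vector $\tilde\pi$ is a mixture of $\pi$ and $c/k$. Therefore (7) also holds with $\tilde\pi$ in place of $\pi$.

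Let $\theta_e=\arg(e^{\mathrm i\alpha}y_e)$ and let $F(0)=0$. Pairing with $F(x_j)$ and summing over buses gives
$$R\sum_{e=(i,j)}|y_e|\big\langle e^{\mathrm i\theta_e}(x_i-x_j),F(x_i)-F(x_j)\big\rangle+\sum_jc_j\langle x_j,F(x_j)\rangle\le\rho_k\sum_j\tilde\pi_j|F(x_j)|.\tag{10}$$
We use three choices of $F$, assuming $x\neq0$.

*Energy.* For $F(\xi)=\xi$, (10) and (7) give $\cos\phi\,Q(x)\le\rho_k\sqrt{3Q(x)/k}$. Since $\|x\|^2\le Q(x)$, the second bound in (8) follows.

*A moment below the critical exponent.* Let $q=p-1$ and $N=(\sum_j\tilde\pi_jr_j^q)^{1/q}$. By (7), Lemma 2(a), (10) and Jensen's inequality,
$$\frac4{p^3}\cdot\frac k3N^q\le\frac4{p^3}Q(r^{q/2})\le\rho_kN^{q-1}.$$
Hence $N\le p^3\rho_k/k$.

*The maximum.* Take $\tau=\|x\|_\infty/2$ in Lemma 2(b). By (1), $R\mathcal E([r-\tau]_+)\ge\tau^2$. Since $|F(x_j)|\le r_j^{p-1}$, (10) gives
$$\cos\phi\,\tau^p\le\rho_kN^{p-1}.$$
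Thus $\tau^p\le k(p^3\rho_k/k)^p$, which is the first bound in (8). ∎

## Appendix C. Proof of Theorem 2

By Assumption 2 and the inverse function theorem, $\partial_u\chi=J(\chi)^{-1}B$, and $\chi$ is $\kappa$-Lipschitz in each argument. By Lemma 1, $\partial_u\chi$ is $4\kappa^3$-Lipschitz in $u$. The gradient of $g_i(\chi(\cdot,d))$ therefore has Lipschitz constant at most $2\kappa^2+16\kappa^3\le18\kappa^3$. In particular, $\Phi_t+\eta\|\cdot-u_t\|_2^2$ is convex, which justifies the interpretation of $\Delta_t$.

Let $a=\|\hat V_t-V_t\|_\infty$ and $b=\|\hat V_t-V_t\|$. Theorem 1 and the conditions on $k$ and $\sigma$ give
$$a\le4p^3\rho k^{-\gamma},\qquad b^2\le24\rho^2/k,\qquad a\le b\le1/(8\kappa).$$
By Lemma 1, $J(\hat V_t)$ is invertible, with
$$\|J(\hat V_t)^{-1}\|\le2\kappa,\qquad\|J(\hat V_t)^{-1}-J(V_t)^{-1}\|\le8\kappa^2b.$$
Each constraint value in $m_t$ is thus wrong by at most $a(4+a)\le5a$. Each constraint gradient is wrong by at most $4\kappa b+32\kappa^2b\le36\kappa^2b$.

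For $\ell=\|u-u_t\|_2$, we have $36\kappa^2b\ell\le9\kappa^3\ell^2+36\kappa b^2$. Also $5a+36\kappa b^2\le\varepsilon_k$. Hence
$$|m_t(u)-\Phi_t(u)|\le\tfrac12(L_f+18\zeta\kappa^3)\ell^2+\zeta(5a+36\kappa^2b\ell)\le\tfrac\eta2\ell^2+\zeta\varepsilon_k.$$
Apply this at $u_t^+$, use the optimality of $u_t^+$ in (6), and apply it again at the minimizer defining $\Delta_t$. This gives
$$\Phi_t(u_t^+)\le\Phi_t(u_t)-\Delta_t+2\zeta\varepsilon_k.$$
The function $G\circ\chi$ is $4\kappa$-Lipschitz in each argument, so
$$\Phi_{t+1}(u_{t+1})\le\Phi_t(u_t)-\Delta_t+2\zeta\varepsilon_k+\omega.\tag{11}$$
Summing (11) proves part 1.

Under Assumption 3, $\min_{\mathcal U_t}\Phi_t=f_t^*$, attained at some $u_t^*$. The same Lipschitz bounds give $|f_{t+1}^*-f_t^*|\le\omega$. Insert $u=u_t+\vartheta(u_t^*-u_t)$ in the definition of $\Delta_t$. Strong convexity and $\eta\vartheta=\frac\mu2(1-\vartheta)$ yield $\Delta_t\ge\vartheta E_t$, where $E_t=\Phi_t(u_t)-f_t^*$. By (11),
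$$E_{t+1}\le(1-\vartheta)E_t+2\zeta\varepsilon_k+2\omega.$$
Finally, $E_t\ge f(u_t)-f_t^*$, and Assumption 3 gives $E_t\ge\frac\zeta2G(V_t)$. This proves part 2. ∎

## Appendix D. Proof of Theorem 3

Fix $q>p$ with $1-1/q\le\gamma+\delta$, and note that $q>6$. We first build a block in which every bus carries a voltage peak sustained by very little current. We then wire many blocks together so that these currents can be spread over the whole grid while avoiding the meters. A common rotation of the admittances does not change $|(Yx)_j|$, so we take $\alpha=0$ in both constructions.

### A. A block with a peak at every bus

**Lemma 3.** There is $C=C(\phi,q)$ with the following property. For every integer $D\ge1$, there are a size $b$, a symmetric matrix $M\in\mathbb C^{b\times b}$ and vectors $\psi_1,\dots,\psi_b$ such that:

- the off-diagonal entries of $-M$ lie on the rays $e^{\pm\mathrm i\phi}[0,\infty)$;
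- the row sums of $M$ are real and at least $2$;
- $(\psi_l)_l=1$, $\ \|\psi_l\|_q^q\le CD^4$ and $\|M\psi_l\|_q^q\le CD^{4-q}$ for every $l$.

*Proof.* We use two standard facts. First, let $r$ be the distance to an origin in the hyperbolic plane $\mathbb H$, and let
$$\varphi(r)=\frac1{2\pi}\int_0^{2\pi}(\cosh r-\sinh r\cos\theta)^{-s}\,d\theta=1-\frac{s(1-s)}4r^2+O(r^4).$$
The mean of this radial function over any circle of radius $r'$ is $\varphi(r')$ times its value at the center [22]. Second, there are closed hyperbolic surfaces of arbitrarily large injectivity radius [23]. Below, $C$ changes from line to line but never depends on $D$.

*An $L^q$ eigenfunction.* Choose $1/q<a<1/p$ and $s=a+\mathrm i\sqrt{a(1-a)}$. The base of the integrand is at least $\frac12e^r(1-\cos\theta)$, and it dominates the modulus of its own $r$-derivative. Since $a<1/2$, it follows that $|\varphi|+|\varphi'|\le Ce^{-ar}$. The area element is $\sinh r\,dr\,d\theta$ and $aq>1$, so $e^{-ar}\in L^q(\mathbb H)$. Moreover,
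$$s(1-s)=\sqrt{a(1-a)}\,\big(2\sqrt{a(1-a)}+\mathrm i(1-2a)\big).$$
The bracket has modulus one and $1-2a>\cos\phi$. Hence $\arg\big(s(1-s)\big)\in(\pi/2-\phi,\pi/2)$.

Let $\mathcal A$ average over discs of radius $r_0\le1$. Then $(1-\mathcal A)\varphi=\lambda\varphi$, with $\lambda=s(1-s)r_0^2/8+O(r_0^4)$. Fix $r_0$ so small that $\beta:=-2\operatorname{Re}(e^{\mathrm i\phi}\lambda)>0$. On $\mathbb H\times\mathbb H$, define
$$\mathcal M=e^{\mathrm i\phi}(1-\mathcal A_1)+e^{-\mathrm i\phi}(1-\mathcal A_2)+\beta,$$
where $\mathcal A_i$ acts on the $i$th variable. This operator has norm at most $4+\beta$ on $L^q$, and $\mathcal M(\varphi\otimes\bar\varphi)=0$.

*Truncation.* Let $\varphi_\ell=\varphi\cdot\min(1,[\ell-r]_+)$ and $\Psi=\varphi_\ell\otimes\bar\varphi_\ell$. The bound $|\varphi_\ell|+|\varphi_\ell'|\le Ce^{-ar}$ is uniform in $\ell$. By dominated convergence, we can choose $\ell\ge1$ with $\|\mathcal M\Psi\|_{L^q}\le1/D$.

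Let $X$ be a closed hyperbolic surface with injectivity radius above $\ell+3$, and define $\mathcal M$ on $X\times X$ by the same formula. We may center $\Psi$ at any point of $X\times X$ without changing the norms of $\Psi$ and $\mathcal M\Psi$.

*Discretization.* Take a maximal $1/D$-separated subset of $X$. Each of its Voronoi cells contains the disc of radius $1/(2D)$ about its center and lies in the disc of radius $1/D$. The products $\Omega_1,\dots,\Omega_b$ of two such cells therefore have volumes between $D^{-4}/C$ and $CD^{-4}$. Set
$$M_{ij}=\frac{2}{\beta\min_l|\Omega_l|}\int_{\Omega_i}\mathcal M1_{\Omega_j}.$$
The kernel of $\mathcal A$ is symmetric and nonnegative. For $i\ne j$, at most one of $\mathcal A_1,\mathcal A_2$ contributes to $M_{ij}$. Also $\mathcal M1=\beta$. This proves symmetry and the first two properties.

Center $\Psi$ at the center of $\Omega_l$, and let $\psi_l$ list its values at all cell centers. Then $(\psi_l)_l=1$. Let $\tilde\psi$ be the corresponding step function. The derivative bound gives $\|\tilde\psi-\Psi\|_{L^q}\le C/D$. Hence $\|\tilde\psi\|_{L^q}\le C$ and $\|\mathcal M\tilde\psi\|_{L^q}\le C/D$.

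The entry $(M\psi_l)_i$ is a bounded multiple of the mean of $\mathcal M\tilde\psi$ over $\Omega_i$. Jensen's inequality and $|\Omega_i|\ge D^{-4}/C$ now give the last property. ∎

### B. Hiding a peak from every placement

**Lemma 4.** There is $K=K(\phi,q)$ such that, for every $k$, there is a grid with $k\le n\le Kk$ and the following properties. It meets the angle condition, and every bus has a line to the slack bus with real admittance at least $1$. For every set $S$ of at most $k$ non-slack buses, some $x$ vanishes on $S$, on its neighbors and at bus $0$, and satisfies
$$\|x\|_\infty\ge1,\qquad \|Yx\|_\infty\le Kk^{-1/q},\qquad (Yx)_0=0.$$

*Proof.* Since $q>6$, we can fix $D\ge16$ with $8^qCD^{6-q}\le4^{-q}$. Take $M$, $b$ and $\psi_l$ from Lemma 3. Put
$$\Lambda=1+Db(D+1),\qquad \epsilon=(e\,2^{D+4}b^2D^2)^{-1}.$$
Let $m$ be the least multiple of $b$ with $\epsilon m\ge\Lambda k$.

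*Step 1: wiring.* Take two sides of $m$ buses each, and divide each side into blocks of size $b$. Join the sides by $D$ perfect matchings, whose edges we call links. We claim the matchings can be chosen so that
$$\text{the links of any set }T\text{ of at most }\epsilon m\text{ buses reach at least }(D-2)|T|\text{ blocks.}\tag{12}$$
It suffices to consider sets within one side. Choose the matchings independently and uniformly, and expose the $Dt$ links of a fixed set of size $t$ one at a time. Each ends in a block already reached with conditional probability at most $2bDt/m$. Failure requires at least $2t$ such events. The total failure probability is therefore at most
$$2\sum_{1\le t\le\epsilon m}\Big(\frac{em}t\Big)^t2^{Dt}\Big(\frac{2bDt}m\Big)^{2t}\le2\sum_{t\ge1}4^{-t}<1.$$

Let $\mathbf M$ be block diagonal with a copy of $M$ on each block, and let $H$ be the adjacency matrix of the links. Set $\tilde Y=\mathbf M-H/D$. This is the admittance matrix, without row and column $0$, of a grid that meets the angle condition. Its row sums are the admittances to the slack bus, and they are at least $1$. For each bus $l$, let $\psi_l$ be its peak vector, extended by zero outside its block.

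*Step 2: avoiding the meters.* Let $\mathcal B$ initially contain the blocks that meet $S$ or its neighbors. There are at most $(D+1)k$ of them. While some unmarked bus has at least half of its links ending in $\mathcal B$, mark it. Then add to $\mathcal B$ its own block and all blocks reached by its links.

After $t\le\epsilon m$ steps, (12) gives
$$(D-2)t\le|\mathcal B|\le(D+1)k+(D/2+1)t,$$
so $t\le4k$. Since $\epsilon m\ge5k$, the process stops with at most $4k$ marked buses and $|\mathcal B|\le4Dk<m/b$.

Call the remaining blocks free. Every unmarked bus has more than $D/2$ links into free blocks. No marked bus lies in a free block or is linked to one.

Fix a bus $j_0$ in a free block. Let $\mathcal F$ be the space of vectors supported on the *other* free blocks. Every $x\in\mathbf e_{j_0}+\mathcal F$ has $x_{j_0}=1$ and vanishes on $S$ and its neighbors. Moreover, $\tilde Y\mathbf e_{j_0}$ and all vectors in $\tilde Y\mathcal F$ are supported on unmarked buses.

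*Step 3: supplying sparse currents.* Let $r$ be supported on a set $A$ of at most $k$ unmarked buses. We construct $v\in\mathcal F$ such that
$$\|\tilde Yv-r\|_q\le\tfrac12\|r\|_q,\qquad |\operatorname{supp}(\tilde Yv-r)|\le\Lambda k.\tag{13}$$

Let $T$ consist of $A$ and all buses that lie in, or are linked to, a block reached from $A$. Then $|T|\le\Lambda k\le\epsilon m$. By (12) and Hall's theorem, we can assign to every bus of $T$ exactly $D-2$ blocks that it reaches, with no block assigned twice. Designate one link from the bus into each of its assigned blocks. Each bus of $T$ then has two links that it has not designated.

For $j\in A$, let $\Gamma_j$ be the set of far ends of its designated links that lie in free blocks other than the block of $j_0$. Then $|\Gamma_j|\ge D/2-3\ge D/4$. Define
$$v=-\sum_{j\in A}\frac{D\,r_j}{|\Gamma_j|}\sum_{l\in\Gamma_j}\psi_l\in\mathcal F.$$
The peaks in this sum lie in distinct blocks. Lemma 3 therefore gives
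$$\|v\|_q^q\le4^qCD^5\|r\|_q^q,\qquad \|\mathbf Mv\|_q^q\le4^qCD^{5-q}\|r\|_q^q.$$

Both $\mathbf Mv$ and $Hv$ vanish outside $T$. At $i\in T$, the designated links of $i$ contribute exactly $r_i$ to $-(Hv)_i/D$. Indeed, a block assigned to $i$ carries no peak other than one belonging to $\Gamma_i$. Thus
$$\tilde Yv-r=\mathbf Mv-\xi,$$
where $\xi_i$ is $1/D$ times the sum of $v$ over the far ends of the two other links of $i$. Every bus is the far end of $D$ links, so
$$\|\xi\|_q^q\le2^{q-1}D^{1-q}\|v\|_q^q\le8^qCD^{6-q}\|r\|_q^q.$$
By the choice of $D$, both $\|\mathbf Mv\|_q$ and $\|\xi\|_q$ are at most $\|r\|_q/4$. This proves (13).

*Step 4: duality.* By $\ell^1$–$\ell^\infty$ duality, there is a vector $g$ supported on unmarked buses such that $\|g\|_1\le1$, $g^T\tilde Y\mathcal F=0$, and
$$\min_{x\in\mathbf e_{j_0}+\mathcal F}\|\tilde Yx\|_\infty=|g^T\tilde Y\mathbf e_{j_0}|.$$
Let $A$ contain the $k$ unmarked buses with the largest $|g_j|$. Outside $A$, we have $|g_j|\le1/k$.

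Let $1/q+1/q'=1$. Choose $r$ supported on $A$ with $\|r\|_q=1$ and $g^Tr=\|g_A\|_{q'}$. With $v$ from (13), Hölder's inequality gives
$$\|g_A\|_{q'}=g^T(r-\tilde Yv)\le\tfrac12\Big(\|g_A\|_{q'}+\frac{(\Lambda k)^{1/q'}}k\Big).$$
Hence $\|g\|_\infty\le\|g_A\|_{q'}\le\Lambda k^{-1/q}$. Since $\|\tilde Y\mathbf e_{j_0}\|_1$ is bounded independently of $k$, the minimum is at most $Kk^{-1/q}$ for a suitable $K$.

*Step 5: the substation current.* Join two copies of this grid at the slack bus. Given meters in the doubled grid, construct $x$ as above for the union of their positions in a single copy. The profile $(x,-x)$ keeps all the stated properties and draws no substation current. The final grid has $n=4m$, and we enlarge $K$ so that $n\le Kk$. ∎

### C. Estimation

Use the grid of Lemma 4, rotated back to the given $\alpha$. Its lines to the slack bus imply that $R=1$ is admissible. They also give $|\xi^*Y\xi|\ge\|\xi\|_2^2$ for $\xi_0=0$, so
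$$\|\xi\|_2\le\|(Y\xi)_{j\ge1}\|_2\qquad(\xi_0=0).\tag{14}$$
Given the meters, multiply the profile $x$ of Lemma 4 by a complex constant so that, for some bus $j_1$,
$$\|Yx\|_\infty\le\frac\rho{2n},\qquad x_{j_1}=\varepsilon:=\frac{\rho k^{1/q}}{2nK}\ge\frac{\rho\,k^{-\gamma-\delta}}{2K^2}.$$
The states $\mathbf 1\pm x$ satisfy Assumption 1, have identical readings, and differ by $2\varepsilon$ at $j_1$. This proves part 1.

### D. Control

Let the set-point be the slack voltage, so that $Bu=(u,0,\dots,0)$. Take
$$\mathcal U_t=\mathcal U=[0.98,1.02],\qquad f(u)=\tfrac12(u-2)^2,\qquad [v_{\min},v_{\max}]=[0.9,1],$$
$$\mathcal D=\{d:\ d_0=0,\ |d_j|\le\rho/(2n)\}.$$

*The assumptions hold.* For $\rho\le1/25$, Lemma 1 gives Assumption 2 with $\kappa=3$, $|\chi_j|\ge11/12$ and $\chi(u,0)=u\mathbf 1$. Thus $|I_j|\le w_j$, and the lower voltage limit is never active.

Differentiating (2) in $u$ gives $\chi'=J^{-1}B$ and $\chi''=-2J^{-1}P(\chi',\chi'-\mathbf 1)$. By Lemma 1, $\chi,\chi',\chi''$ are within $O(\rho)$ of $u\mathbf 1,\mathbf 1,0$, with absolute constants. So for $\rho$ below an absolute constant, $u=0.98$ is feasible and each $|\chi_j|^2$ is convex with slope at least $1$.

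It follows that $\Phi_t$ is $1$-strongly convex. The feasible set is an interval $[0.98,u_d]$, and $G\ge u-u_d$ to its right. Since $|f'|\le2$, Assumption 3 holds with $\zeta=4$.

*Two loads that probing cannot separate.* Compare $d=0$ with $d=\overline{Yx}\in\mathcal D$. For the second load, write $V=\chi(u,d)=u\mathbf 1+\xi$. Then $(Y\xi)_j=(Yx)_j/\bar V_j$ for $j\ge1$, and (14) gives $\|\xi\|_2\le\rho/\sqrt n$. The remainder $r=\xi-x/u$ satisfies
$$(Yr)_j=-\frac{(Yx)_j\,\bar\xi_j}{u\bar V_j},\qquad |(Yr)_j|\le\frac\rho n|\xi_j|\qquad(j\ge1).$$
By (14) and current conservation, for every $u\in\mathcal U$,
$$\|r\|_\infty\le\rho^2n^{-3/2},\qquad |I_0|=\Big|\sum_{j\ge1}(Yr)_j\Big|\le\rho^2/n.$$
Both bounds are at most $\rho/k$, and $x$ vanishes at every reported bus. Admissible errors can therefore make all readings equal to the exact readings for $d=0$. The controller then produces the same sequence $u_t$ for both loads.

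For large $k$, we also have $\|r\|_\infty\le\varepsilon/5$. At each time there are two cases:

- If $u_t\le1-\varepsilon/4$, then for $d=0$ the excess cost is $f(u_t)-f(1)\ge\varepsilon/4$.
- If $u_t>1-\varepsilon/4$, then for the second load $|V_{j_1}|\ge u_t+\varepsilon/1.02-\varepsilon/5\ge1+\varepsilon/2$, so $G(V_t)\ge\varepsilon$.

One of the two cases occurs infinitely often. This proves part 2, with $c=1/(8K^2)$ in both parts. ∎
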